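# The Complexity of Spectral Output Kernel Learning: A Dichotomy for Multivariate Regression and Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of learning the output matrix of a separable matrix-valued kernel under a penalty on its eigenvalues. Equivalently, we study multivariate least squares with any singular value penalty that has a quadratic variational representation. The problem is tractable if the penalty is convex or is the minimum of two quadratics. For every other penalty it is NP-hard to approximate within some constant factor, even when the input covariance is arbitrarily close to a multiple of the identity. It follows that, unless P = NP, there is no polynomial-time approximation scheme for jointly learning an input metric and an output kernel, for learning a low-rank output kernel, or for training a linear network with weight decay. Conversely, one spectral algorithm gives an approximation ratio arbitrarily close to $e$ for every penalty and every design, and it loses this factor only on the penalty term.

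## 1 Introduction

Suppose that $n$ responses are to be predicted from common inputs, using a separable kernel $k(\mathbf x,\mathbf z)\mathbf L$ learned from the data. Sindhwani, Minh and Lozano [24] argued that vector-valued kernel methods are practical only if this learning step is efficient. They estimate both factors of the kernel, allow variationally defined regularizers, and build $\mathbf L$ from rank-one updates. Their convergence rates concern convex subproblems, and leave open whether the best kernel can be found. Two observations make this question delicate.

- Nonconvexity does not imply hardness here. Reduced-rank regression is nonconvex, yet one eigendecomposition solves it.
- The usual hardness proofs for nonconvex penalties use preferred coordinates, entrywise weights or general linear measurements. A spectral penalty has no preferred coordinates, and multivariate regression observes every output at every input.

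We settle the question for spectral penalties. Our contributions are the following.

- **A dichotomy.** Convex penalties and one explicit nonconvex family are tractable. Every other variational penalty is NP-hard to approximate within some constant factor (Theorem 3.2).
- **Hardness arbitrarily close to whitened data.** With exactly whitened inputs, every penalty reduces to scalar problems. Our hardness holds under any condition number bound greater than one.
- **A universal approximation algorithm.** Logarithmically many eigendecompositions give ratio $e+\epsilon$, up to an arbitrarily small additive error (Theorem 3.1).
- **Applications.** Joint learning of an input metric and an output kernel is hard, as is low-rank output kernel learning. So is training a linear network with weight decay, either with three or more layers or with two layers and a bottleneck (Section 4).

Complete proofs are in the Supplementary Material that follows Section 5.

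## 2 Output Kernels & Spectral Penalties

Let $\mathbf X\in\mathbb R^{l\times d}$ and $\mathbf Y\in\mathbb R^{l\times n}$ contain the inputs and outputs, and put $\mathbf K=\mathbf X\mathbf X^T$. Every Gram matrix has this form, so nonlinear input kernels are included. We absorb the regularization parameter into the scale of the data. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Output Kernel Learning.** Let $\omega:[0,\infty]\to[0,\infty]$ be nondecreasing and lower semicontinuous, with $\omega(0)=0$ and $\omega(t)<\infty$ for some $t>0$. The problem is to minimize
$$\|\mathbf{KCL}-\mathbf Y\|_F^2+\operatorname{tr}(\mathbf C^T\mathbf{KCL})+\operatorname{tr}\omega(\mathbf L)$$
over $\mathbf C$ and $\mathbf L\succeq0$. Write $\mathbf L=\sum_it_i\mathbf v_i\mathbf v_i^T$ in an orthonormal basis. Eliminating $\mathbf C$ leaves
$$J(\mathbf L)=\sum_{i=1}^n\big[\mathbf v_i^T\mathbf R(t_i)\mathbf v_i+\omega(t_i)\big],\qquad \mathbf R(t)=\mathbf Y^T(\mathbf I+t\mathbf K)^{-1}\mathbf Y.\tag{1}$$
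We define $\mathbf R(\infty)$ by continuity and allow $t_i=\infty$, so the minimum is attained.

**Variational Penalties.** As in [24, Eqn. 7], associate with $\omega$ the function
$$g(\sigma)=\min_{t\in[0,\infty]}\ \sigma^2/t+\omega(t),\tag{2}$$
where $0/0=0$ and $\sigma^2/0=\infty$ for $\sigma\ne0$. We call such a $g$ *variational*. These are exactly the even functions with $g(0)=0$ for which $s\mapsto g(\sqrt s)$ is finite, concave and nondecreasing. Given such a function, one can take $\omega(t)=\sup_\sigma[g(\sigma)-\sigma^2/t]$.

The class includes $|\sigma|^p$ for $0<p\le2$, the rank penalty, SCAD, MCP, and the logarithmic and capped $l_1$ penalties. Define
$$F(\mathbf W)=\|\mathbf Y-\mathbf{XW}\|_F^2+\Omega(\mathbf W),\qquad \Omega(\mathbf W)=\sum_ig(\sigma_i(\mathbf W)),\tag{3}$$
and let $F^\star$ be the minimum of $F$.

**Proposition 1.** *We have $F^\star=\min_{\mathbf L}J(\mathbf L)$. From any $\mathbf L$, solving $n$ ridge regressions gives a matrix $\mathbf W$ with $F(\mathbf W)\le J(\mathbf L)$.*

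Equivalences of this kind are standard; see [1, 11].

**Whitened Inputs.** If $\mathbf X^T\mathbf X=\kappa\mathbf I$, von Neumann's trace inequality shows that some minimizer has the singular vectors of $\mathbf X^T\mathbf Y$. Eqn. 3 then splits into one-dimensional problems, whatever $g$ is.

## 3 Learning under an Arbitrary Spectral Penalty

Call $g$ **two-level** if
$$g(\sigma)=\min\{\sigma^2/t_1,\ \sigma^2/t_2+b\}\tag{4}$$
for some $0\le t_1\le t_2\le\infty$ and $0\le b<\infty$. Examples are rank-penalized regression [5], the penalized form of reduced-rank ridge regression [22], and the truncated quadratic.

### 3.1 Algorithms

**A. Convex Penalties.** If $g$ is convex, so is $F$ [19]. The ridge regressions in Proposition 1 give a minimizer with $\|\mathbf W\|_F\le\|\mathbf X^+\mathbf Y\|_F$. Given a routine for evaluating $g$, convex optimization therefore solves the problem to any accuracy in polynomial time.

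**B. Two-level Penalties.** Here one eigendecomposition suffices.

**Proposition 2.** *For the penalty in Eqn. 4, an optimal output kernel equals $t_2$ on the span of the eigenvectors of $\mathbf R(t_1)-\mathbf R(t_2)$ with eigenvalue greater than $b$, and equals $t_1$ on its orthogonal complement.*

**C. General Penalties.** We solve a two-level problem at each scale of $\omega$ and then nest the resulting subspaces. Fix $0<b\le\|\mathbf Y\|_F^2$ and an integer $T\ge1$, and put $\bar k=\lceil\ln(\|\mathbf Y\|_F^2/b)\rceil$. For each offset $z\in\{0,1/T,\dots,(T-1)/T\}$:

1. Set $b_{-1}=0$ and $b_k=be^{k+z}$ for $0\le k\le\bar k$. Let $t_k=\max\{t:\omega(t)\le b_k\}$ for $-1\le k\le\bar k$.
2. For $k\ge0$, let $V_k$ be spanned by the eigenvectors of $\mathbf R(t_{k-1})-\mathbf R(t_k)$ with eigenvalue greater than $b_k$.
3. Put $U_k=V_k+\dots+V_{\bar k}$, with $U_{-1}=\mathbb R^n$ and $U_{\bar k+1}=\{0\}$. Let $\mathbf L$ equal $t_k$ on $U_k\cap U_{k+1}^\perp$.

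Keep the kernel with the smallest $J$, and convert it to $\widehat{\mathbf W}$ by Proposition 1. The algorithm needs only the values of $\omega$ and the thresholds $t_k$.

**Theorem 3.1.** *For every variational penalty and all $\mathbf X,\mathbf Y$,*
$$F(\widehat{\mathbf W})\le\min_{\mathbf W}\Big\{\|\mathbf Y-\mathbf{XW}\|_F^2+e^{1+1/T}\,\Omega(\mathbf W)\Big\}+11nb.$$

The coefficient one on the loss is useful statistically. If $\mathbf Y=\mathbf{XW}_0+\boldsymbol\Xi$, then
$$\|\mathbf X(\widehat{\mathbf W}-\mathbf W_0)\|_F^2+\Omega(\widehat{\mathbf W})\le2\langle\boldsymbol\Xi,\mathbf X(\widehat{\mathbf W}-\mathbf W_0)\rangle+e^{1+1/T}\Omega(\mathbf W_0)+11nb.$$
Prediction bounds for exact minimizers, such as those of [23], start from this inequality with coefficient one on $\Omega(\mathbf W_0)$ and $b=0$.

### 3.2 Hardness Results

Unless P = NP, cases A and B are the only ones that admit an approximation scheme.

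**Theorem 3.2.** *Let $g$ be a variational penalty that is neither convex nor two-level, and let $\chi>1$. There is $\epsilon_0=\epsilon_0(g,\chi)>0$ such that it is NP-hard to estimate $F^\star$ within a factor $1+\epsilon_0$, or within additive error $\epsilon_0n$. This holds for rational instances in which:*

- *$\mathbf X$ is square and diagonal, with five distinct diagonal entries;*
- *$\mathbf X^T\mathbf X$ has condition number at most $\chi$;*
- *$\|\mathbf Y\|_2$ is bounded by a constant.*

No smoothness of $g$ is assumed. The reduction starts from Max-Cut and passes through two matrix problems. Below, projections are orthogonal, and a *reflection* is a symmetric matrix whose square is $\mathbf I$.

**From Cuts to Reflections.** For $m\times m$ matrices $\mathbf A_{ij}$, $1\le i<j\le6$, define
$$\alpha(\mathbf A)=\min_{\text{reflections }\mathbf D_1,\dots,\mathbf D_6}\ \sum_{i<j}\|\mathbf D_i\mathbf A_{ij}+\mathbf A_{ij}\mathbf D_j\|_F^2.$$
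An expander and an error-correcting code force the reflections to be nearly diagonal, with one sign for each vertex of a graph.

**Proposition 3.** *Given a 3-regular graph on $n_0$ vertices and a rational $0<\zeta\le1/3$, one can construct in polynomial time matrices with $\|\mathbf A_{ij}\|_2\le1$ such that*
$$\alpha(\mathbf A)/m=8\zeta^2\,\mathrm{uncut}/n_0+O(\zeta^4).$$
*Here $\mathrm{uncut}$ is the least number of edges left uncut by a bipartition.*

**From Reflections to One Projection.** Let $\mathbf M=\operatorname{diag}(\mathbf I_m,2\mathbf I_m,\dots,6\mathbf I_m)$. For symmetric $\mathbf N$ of the same size, define
$$\beta(\mathbf N)=\min_{\text{projections }\boldsymbol\Pi}\ \operatorname{tr}(\boldsymbol\Pi\mathbf N)-\operatorname{tr}(\boldsymbol\Pi\mathbf M\boldsymbol\Pi\mathbf M).$$

**Proposition 4.** *Suppose $\|\mathbf A_{ij}\|_2\le1$. Let $\mathbf E$ be symmetric, with zero diagonal blocks and $\mathbf E_{ij}=\mathbf A_{ij}/(j-i)$ for $i<j$. For $0<\theta\le1$, put $\mathbf N=\mathbf M^2-\frac\theta2[\mathbf M,[\mathbf M,\mathbf E]]$, where brackets denote commutators. Then*
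$$8\beta(\mathbf N)+\theta^2\|[\mathbf M,\mathbf E]\|_F^2=\tfrac12\theta^2\alpha(\mathbf A)+O(\theta^3m).$$

The implied constants in Propositions 3 and 4 are absolute.

**From One Projection to Regression.** Nonconvexity supplies two kernel eigenvalues that tie, and the choice between them is a projection. Because $g$ is not two-level, a third eigenvalue is also available.

**Proposition 5.** *Let $g$ and $\chi$ be as in Theorem 3.2. There are distinct squares of positive rationals $\kappa_1,\dots,\kappa_5$, with $\max_i\kappa_i/\min_i\kappa_i\le\chi$, for which the following holds. Write*
$$\varphi_{\mathbf r}(t)=\sum_{i=1}^5\frac{r_i}{1+\kappa_it}+\omega(t).$$
*There are $\mathbf r,\tilde{\mathbf r}\in(0,\infty)^5$ and distinct $t_1,t_2,t_3\in[0,\infty]$ such that $t_1$ and $t_2$ both minimize $\varphi_{\mathbf r}$, and $t_3$ minimizes $\varphi_{\tilde{\mathbf r}}$.*

We couple the tied outputs weakly to auxiliary outputs that prefer $t_3$. Eliminating the auxiliary outputs produces the quadratic term in $\beta$.

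**Proposition 6.** *Let $\mathbf N$ be as in Proposition 4. For every sufficiently small $\varepsilon>0$, there is an explicit instance with $n=12m$ outputs, $\mathbf X=\operatorname{diag}(\sqrt{\kappa_1}\mathbf I_n,\dots,\sqrt{\kappa_5}\mathbf I_n)$ and $\|\mathbf Y\|_2=O(1)$, such that*
$$F^\star+\operatorname{tr}\mathbf C_0=\gamma^{-2}\varepsilon^{5/2}\beta(\mathbf N)+O(\varepsilon^3m)$$
*for an explicit matrix $\mathbf C_0$. The number $\gamma>0$, the admissible range of $\varepsilon$ and the implied constants depend only on $g$ and $\chi$.*

## 4 Applications

Call a problem *hard to approximate* if, for some $\epsilon>0$, a polynomial-time algorithm that estimates its optimum within a factor $1+\epsilon$ would imply P = NP. Each hardness statement below holds under any fixed condition number bound $\chi>1$.

**Joint Input/Output Kernel Learning.** Take the dictionary of [24] to contain all kernels $(\mathbf a^T\mathbf x)(\mathbf a^T\mathbf z)$ with $\|\mathbf a\|\le1$. Its convex hull consists of the kernels $\mathbf x^T\boldsymbol\Sigma\mathbf z$ with $\boldsymbol\Sigma\succeq0$ and $\operatorname{tr}\boldsymbol\Sigma\le1$. More generally, constrain both factors in Schatten norms:
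$$\min_{\substack{\boldsymbol\Sigma,\mathbf L\succeq0\\ \|\boldsymbol\Sigma\|_{S_q}\le1,\ \|\mathbf L\|_{S_r}\le\tau}}\ \mathbf y^T(\mathbf I+\mathbf X\boldsymbol\Sigma\mathbf X^T\otimes\mathbf L)^{-1}\mathbf y,\qquad\mathbf y=vec(\mathbf Y^T).\tag{5}$$
The budget $\tau$ is part of the input. Related models learn feature and task relationships together [25].

**Corollary 4.1.** *Fix $q,r\in[1,\infty]$. If $1/q+1/r\le1$, Eqn. 5 is equivalent to a convex program. Otherwise it is hard to approximate.*

Under the trace constraint on $\mathbf L$ used in [24], the problem is therefore hard for every finite $q$.

**Low-rank Output Kernels.** A trace penalty on $\mathbf L$ gives a convex problem, and a rank constraint alone gives reduced-rank regression. The model of [11] combines them.

**Corollary 4.2.** *Fix $\lambda>0$. Minimizing Eqn. 1 with $\omega(t)=\lambda^2t$, subject to $\operatorname{rank}\mathbf L\le k$ for a given $k$, is hard to approximate.*

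### 4.1 Linear Networks with Weight Decay

Fix $\lambda>0$ and a depth $D$, and consider
$$\min_{\mathbf W_1,\dots,\mathbf W_D}\ \|\mathbf Y-\mathbf X\mathbf W_1\cdots\mathbf W_D\|_F^2+\lambda\sum_{j=1}^D\|\mathbf W_j\|_F^2.\tag{6}$$
Without weight decay this is reduced-rank regression, and under standard rank assumptions every local minimum is global [3, 16]. With weight decay, two layers and no bottleneck, it is nuclear norm regression.

**Corollary 4.3.** *Eqn. 6 is hard to approximate for every fixed $D\ge3$, even when all hidden widths are at least $\min(d,n)$. It is also hard to approximate for $D=2$ when the hidden width is part of the input.*

## 5 Related Work and Conclusion

Earlier global guarantees for learning feature or output matrices rest on convexity or invexity [1, 8, 12, 15]. For low-rank output kernels, the invexity statement in [10] applies when the rank bound is inactive. Corollary 4.2 shows that no efficient general guarantee can cover the remaining ranks unless P = NP.

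Hardness is known for concave penalties on vectors [6], for weighted low-rank approximation [13], and for general quadratic functions on Grassmannians [18]. Those reductions use objectives that Eqn. 3 does not provide. Regularized linear networks are known to have nonglobal local minima [21], and their minimizers have been described for a single output [26]. We know of no earlier hardness result for Eqn. 3 or Eqn. 6.

Several of our tools have precedents. Shifted geometric scales are standard in online bidding [7]. Controlling approximate commutants with a Cayley expander is the idea behind the quantum expanders of [14]. The auxiliary outputs play the role of the perturbation gadgets of [17]. The objective defining $\beta$ also occurs in quantum embedding, where a convex relaxation has been studied [2].

Our classification covers penalties of the form in Eqn. 2, and Corollary 4.1 concerns a rotation-invariant dictionary rather than a finite one. The hard instances have many outputs, and we have not estimated the small constant $\epsilon_0$. The best approximation ratio, which lies between $1+\epsilon_0$ and $e$, remains open.

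## Supplementary Material

Throughout, $c$ and $C$ are positive constants independent of the instance. They may change from line to line.

### S1 Proofs of Propositions 1 and 2

For every $t\in[0,\infty]$, the ridge identity gives
$$\mathbf v^T\mathbf R(t)\mathbf v=\min_{\mathbf w}\ \|\mathbf{Yv}-\mathbf{Xw}\|^2+\|\mathbf w\|^2/t.\tag{7}$$
Given $\mathbf W$, take a basis $\mathbf v_i$ of right singular vectors, and let $t_i$ attain Eqn. 2 at $\|\mathbf{Wv}_i\|$. Substituting $\mathbf w=\mathbf{Wv}_i$ in Eqn. 7 gives $J(\mathbf L)\le F(\mathbf W)$.

Conversely, given $\mathbf L$, let $\mathbf w_i$ attain Eqn. 7 for $(\mathbf v_i,t_i)$, taking the solution of least norm if $t_i=\infty$. Put $\mathbf W=\sum_i\mathbf w_i\mathbf v_i^T$. The numbers $\|\mathbf w_i\|^2$ are obtained from the eigenvalues of $\mathbf W^T\mathbf W$ by a doubly stochastic matrix. Concavity of $g(\sqrt s)$ gives
$$\Omega(\mathbf W)\le\sum_ig(\|\mathbf w_i\|)\le\sum_i\big[\|\mathbf w_i\|^2/t_i+\omega(t_i)\big].$$
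Hence $F(\mathbf W)\le J(\mathbf L)$, which proves Proposition 1.

For the penalty in Eqn. 4, the same argument uses only the eigenvalues $t_1$ and $t_2$, at costs $0$ and $b$. If $\boldsymbol\Pi$ projects onto the eigenspace of $t_2$, the objective is
$$\operatorname{tr}\mathbf R(t_1)-\operatorname{tr}\big[\boldsymbol\Pi(\mathbf R(t_1)-\mathbf R(t_2)-b\mathbf I)\big].$$
The stated spectral projection minimizes it. ∎

### S2 Proof of Theorem 3.1

Fix an offset, and put $\boldsymbol\Delta_k=\mathbf R(t_{k-1})-\mathbf R(t_k)\succeq0$. Then $\mathbf R(t_j)=\mathbf R(t_{\bar k})+\sum_{k>j}\boldsymbol\Delta_k$. Write $\mathbf P_V$ for the projection onto $V$. Since $V_k\subseteq U_k$ and $\dim U_k-\dim U_{k+1}\le\dim V_k$,
$$J(\mathbf L)\le\operatorname{tr}\mathbf R(t_{\bar k})+\sum_{k=0}^{\bar k}\Big[\operatorname{tr}\big(\boldsymbol\Delta_k(\mathbf I-\mathbf P_{V_k})\big)+b_k\dim V_k\Big].\tag{8}$$
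Each $V_k$ minimizes its bracket over all subspaces.

Take any $\mathbf W$, with a basis of right singular vectors $\mathbf v_i$ and $\sigma_i=\|\mathbf{Wv}_i\|$. Let $s_i$ attain Eqn. 2 at $\sigma_i$. We may assume that $\omega(s_i)\le\|\mathbf Y\|_F^2\le b_{\bar k}$ for all $i$, since otherwise $\mathbf W=0$ is a better competitor.

Let $j(i)\ge-1$ be the least $j$ with $\omega(s_i)\le b_j$. Then $s_i\le t_{j(i)}$, so $\mathbf R(t_{j(i)})\preceq\mathbf R(s_i)$. Replace $V_k$ in Eqn. 8 by the span of $\{\mathbf v_i:j(i)\ge k\}$. Using Eqn. 7,
$$J(\mathbf L)\le\sum_i\mathbf v_i^T\mathbf R(t_{j(i)})\mathbf v_i+\sum_i\sum_{k=0}^{j(i)}b_k\le\|\mathbf Y-\mathbf{XW}\|_F^2+\sum_i\Big[\frac{\sigma_i^2}{s_i}+\sum_{k=0}^{j(i)}b_k\Big].$$

If $\omega(s_i)\le eb$, the inner sum is at most $b_0+b_1\le11b$. Otherwise it is at most $\frac e{e-1}b_{j(i)}$. In that case, as the offset varies, $\ln(b_{j(i)}/\omega(s_i))$ runs through $T$ points of $[0,1)$ with spacing $1/T$. The average of $b_{j(i)}$ is therefore at most $e^{1/T}(e-1)\omega(s_i)$. Averaging over offsets and applying Proposition 1 proves the theorem. ∎

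### S3 Proof of Proposition 3

We use the following consequence of Selberg's theorem [20, Chapter 4].

> There is an absolute constant $C$ with this property. For every prime $p$, every orthogonal representation $\pi$ of $SL_2(\mathbb F_p)$ and every vector $\xi$, the distance from $\xi$ to the invariant vectors is at most $C\max_{i=1,2}\|\pi(T_i)\xi-\xi\|$. Here $T_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $T_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Construction.** Choose the least $k$ with $2^k>n_0$, and a prime $p$ with $2^k<p<2^{k+1}$. Give each vertex $x$ a different nonconstant row $c_x$ of the Sylvester–Hadamard matrix of order $2^k$, padded with ones to length $p+1$.

Index coordinates by pairs $(x,a)$, where $a$ is a point of the projective line over $\mathbb F_p$. Thus $m=n_0(p+1)$. Let $\mathbf U_1$ and $\mathbf U_2$ be the permutation matrices of $T_1$ and $T_2$ acting on $a$. Let $\mathbf U_3=\operatorname{diag}(c_x(a))$ and $\mathbf U_4=\mathbf I$. Let $\boldsymbol\Gamma$ be the adjacency matrix of the graph tensored with $\mathbf I_{p+1}$. Set
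$$\mathbf A_{i5}=\mathbf I,\quad\mathbf A_{i6}=\mathbf U_i\quad(1\le i\le4),\qquad\mathbf A_{56}=\zeta\boldsymbol\Gamma,$$
and set the other blocks to zero.

**Upper bound.** For a sign vector $\mathbf s$, put $\mathbf S=\operatorname{diag}(\mathbf s)\otimes\mathbf I$. It commutes with every $\mathbf U_i$. Take $\mathbf D_5=\mathbf D_6=\mathbf S$ and $\mathbf D_i=-\mathbf S$ for $i\le4$. The objective is
$$\zeta^2\|\mathbf S\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf S\|_F^2=8\zeta^2(p+1)\,\mathrm{uncut}(\mathbf s).$$

**Lower bound.** Take any six reflections, and let $\Delta^2$ be the objective without its $(5,6)$ term. The triangle inequality gives $\|\mathbf U_i\mathbf D_6-\mathbf D_5\mathbf U_i\|_F\le2\Delta$. Since $\mathbf U_4=\mathbf I$,
$$\|\mathbf D_6-\mathbf D_5\|_F\le2\Delta,\qquad\|[\mathbf U_i,\mathbf D_5]\|_F\le4\Delta.$$
Apply the quoted result to the action by conjugation. There is an invariant matrix $\mathbf Z$ with $\|\mathbf Z-\mathbf D_5\|_F\le C\Delta$, and hence with $\|[\mathbf U_3,\mathbf Z]\|_F\le C\Delta$.

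The action on the projective line is 2-transitive. For fixed $x,y$, the entries $\mathbf Z_{(x,a),(y,b)}$ are therefore constant on the orbit $\{a=b\}$ and on the orbit $\{a\ne b\}$. Taking the commutator with $\mathbf U_3$ multiplies each entry by $c_x(a)-c_y(b)$.

- If $x\ne y$, this factor is $\pm2$ on at least a quarter of the orbit $\{a=b\}$.
- For all $x,y$, it is $\pm2$ on at least $2^{k-1}(2^{k-1}-1)$ elements of the orbit $\{a\ne b\}$. This is at least $1/32$ of that orbit.

The off-diagonal part of $\mathbf Z$ thus has Frobenius norm at most $C\Delta$. So $\mathbf D_5$ is within $C\Delta$ of a matrix $\operatorname{diag}(\mathbf z)\otimes\mathbf I$. A nearest reflection to that matrix is $\mathbf S=\operatorname{diag}(\operatorname{sign}\mathbf z)\otimes\mathbf I$, where $\operatorname{sign}0=1$. Hence both $\mathbf D_5$ and $\mathbf D_6$ are within $C\Delta$ of $\mathbf S$.

As $\|\mathbf S\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf S\|_F\le6\sqrt m$, the objective is at least
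$$\Delta^2+\zeta^2\big(8(p+1)\,\mathrm{uncut}-C\Delta\sqrt m\big)\ge8\zeta^2(p+1)\,\mathrm{uncut}-C\zeta^4m.\qquad∎$$

### S4 Proof of Proposition 4

For the reflection $\mathbf S=2\boldsymbol\Pi-\mathbf I$, direct expansion gives
$$\Phi(\mathbf S):=\|[\mathbf M,\mathbf S-\theta\mathbf E]\|_F^2=8\big[\operatorname{tr}(\boldsymbol\Pi\mathbf N)-\operatorname{tr}(\boldsymbol\Pi\mathbf M\boldsymbol\Pi\mathbf M)\big]+\theta^2\|[\mathbf M,\mathbf E]\|_F^2.$$
It remains to estimate $\min\Phi$.

For a block diagonal reflection $\mathbf D$, write $\mathbf Z_\pm=(\mathbf Z\pm\mathbf{DZD})/2$. The map $\mathbf Z\mapsto\mathbf Z_+$ is an orthogonal projection for the Frobenius inner product, and it commutes with $[\mathbf M,\cdot\,]$. Moreover,
$$\|[\mathbf M,\mathbf E_+]\|_F^2=\tfrac12\sum_{i<j}\|\mathbf D_i\mathbf A_{ij}+\mathbf A_{ij}\mathbf D_j\|_F^2.\tag{9}$$

**Upper bound.** Since $\mathbf E_-$ anticommutes with $\mathbf D$, the matrix
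$$\mathbf S=(\mathbf D+\theta\mathbf E_-)(\mathbf I+\theta^2\mathbf E_-^2)^{-1/2}$$
is a reflection. In operator norm, $\mathbf S-\theta\mathbf E=\mathbf D-\theta\mathbf E_++O(\theta^2)$. Thus $\Phi(\mathbf S)=\theta^2\|[\mathbf M,\mathbf E_+]\|_F^2+O(\theta^3m)$. Now choose $\mathbf D$ to minimize Eqn. 9.

**Lower bound.** Split a minimizer as $\mathbf S=\mathbf S_0+\mathbf Z$, where $\mathbf S_0$ is its block diagonal part. Since $\Phi(\mathbf S)\le\Phi(\mathbf I)$,
$$\|\mathbf Z\|_F^2\le\|[\mathbf M,\mathbf Z]\|_F^2\le C\theta^2m.$$
The eigenvalues of $\mathbf S_0$ lie in $[-1,1]$, and $\operatorname{tr}(\mathbf I-\mathbf S_0^2)=\|\mathbf Z\|_F^2$. Therefore $\mathbf D=\operatorname{sign}\mathbf S_0$ satisfies $\|\mathbf D-\mathbf S_0\|_*\le\|\mathbf Z\|_F^2$.

From $\mathbf S^2=\mathbf I$ we get $\mathbf S_0\mathbf Z+\mathbf Z\mathbf S_0=(\mathbf I-\mathbf S_0^2)-\mathbf Z^2$, which has nuclear norm at most $2\|\mathbf Z\|_F^2$. As $\|\mathbf Z\|_2\le2$, it follows that
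$$\|\mathbf Z_+\|_*=\tfrac12\|\mathbf{DZ}+\mathbf{ZD}\|_*\le C\theta^2m.$$
Consequently,
$$\Phi(\mathbf S)\ge\|[\mathbf M,\mathbf Z_+-\theta\mathbf E_+]\|_F^2\ge\theta^2\|[\mathbf M,\mathbf E_+]\|_F^2-C\theta\|\mathbf Z_+\|_*\ge\tfrac12\theta^2\alpha(\mathbf A)-C\theta^3m.\qquad∎$$

### S5 Proof of Proposition 5

For $\kappa>0$ and $y\ge0$, exchanging the minimizations over $\sigma$ and $t$ gives
$$\min_\sigma\big[\kappa(\sigma-y)^2+g(\sigma)\big]=\min_t\Big[\frac{\kappa y^2}{1+\kappa t}+\omega(t)\Big].\tag{10}$$
For $y>0$, the two sets of minimizers correspond bijectively through $\sigma=y\kappa t/(1+\kappa t)$.

**Choosing the design.** Call $\kappa$ *poor* if there are $t_1<t_2$, with $\omega(t_1)<\omega(t_2)<\infty$, such that for every $y$ one of them attains the right side of Eqn. 10. Let
$$\kappa^*=\inf\{\kappa\ge0:g(\sigma)+\kappa\sigma^2\text{ is convex}\}.$$
Since $g$ is not convex, $0<\kappa^*\le\infty$.

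If $\kappa^*<\infty$, no $\kappa>\kappa^*$ is poor. For such $\kappa$, strict convexity makes the minimizer in Eqn. 10 unique. For a poor $\kappa$, the values at $t_1$ and $t_2$ cross at some $y>0$, and both are minimizers there.

If $\kappa^*=\infty$, no sufficiently large $\kappa$ is poor. Otherwise, take poor values $\kappa\to\infty$ whose pairs converge to some $(t_1,t_2)\in[0,\infty]^2$. The left side of Eqn. 10 is at most $g(y)$. Lower semicontinuity then gives
$$g(y)\ge\min_{a=1,2}\big[y^2/t_a+\omega(t_a)\big]\ge g(y)\qquad\text{for all }y\ge0.$$
Taking $y=0$ shows that $\omega(t_1)=0$. So $g$ is quadratic or two-level, contrary to assumption.

In either case we can choose five distinct rational squares within ratio $\chi$, such that $\kappa_1<\kappa^*$ and $\kappa_2$ is not poor. The map $\mathbf r\mapsto\arg\min\varphi_{\mathbf r}$ has a closed graph on $[0,\infty)^5$. This is because $[0,\infty]$ is compact, $\omega$ is lower semicontinuous, and the other terms are jointly continuous.

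**Finding a tie.** Suppose that $\varphi_{\mathbf r}$ has a unique minimizer $t(\mathbf r)$ for every $\mathbf r\in(0,\infty)^5$. Then $t(\mathbf r)$ is continuous.

The function $g(\sigma)+\kappa_1\sigma^2$ is not convex, so it has no supporting line at some $\bar\sigma>0$. Thus $\bar\sigma$ is never a minimizer in Eqn. 10 with $\kappa=\kappa_1$. Choose $\bar y>\bar\sigma$ so large that all minimizers at $y=\bar y$ exceed $\bar\sigma$. For $\rho>0$ and $y\in[\bar\sigma/2,\bar y]$, put
$$\sigma_\rho(y)=\frac{y\kappa_1t}{1+\kappa_1t},\qquad t=t(\kappa_1y^2,\rho,\rho,\rho,\rho).$$
This continuous function is below $\bar\sigma$ at the left endpoint. For small $\rho$, the closed graph property puts it above $\bar\sigma$ at the right endpoint. So it takes the value $\bar\sigma$. Letting $\rho\to0$ along a subsequence makes $\bar\sigma$ a minimizer in Eqn. 10, a contradiction.

Some $\mathbf r\in(0,\infty)^5$ therefore has two minimizers $t_1<t_2$. The sum in $\varphi_{\mathbf r}$ is strictly decreasing in $t$, so $\omega(t_1)<\omega(t_2)<\infty$.

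**Finding a third value.** Suppose that every minimizer, for every $\tilde{\mathbf r}\in(0,\infty)^5$, lies in $\{t_1,t_2\}$. Letting $\tilde{\mathbf r}\to(0,\kappa_2y^2,0,0,0)$ shows that $\kappa_2$ is poor, which is false. ∎

### S6 Proof of Proposition 6

**Scalar functions.** Use the coordinate $u=1/(1+t)\in[0,1]$, and regard $\omega$ as a function of $u$. Let $u_1,u_2,u_3$ correspond to $t_1,t_2,t_3$. The function $\omega$ is finite at these points. Put
$$f_i(u)=\frac1{1+\kappa_it}=\frac u{u+\kappa_i(1-u)},\qquad q(u)=\prod_{i=1}^5\big(u+\kappa_i(1-u)\big).$$
The polynomial $q$ is positive on $[0,1]$. The six functions $1,f_1,\dots,f_5$ are linearly independent, so they span
$$\mathcal V=\{P/q:\ P\text{ a polynomial of degree at most }5\}.$$
Hermite interpolation gives $\psi_a\in\mathcal V$ with $\psi_a(u_b)=1_{a=b}$ and $\psi_a'(u_b)=0$ for $a,b\in\{1,2,3\}$. Hence
$$|\psi_a(u)-1_{a=b}|\le C(u-u_b)^2\qquad(0\le u\le1).\tag{11}$$

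For a small fixed $c_0>0$, define
$$h=\varphi_{\mathbf r}-\min\varphi_{\mathbf r}+c_0\frac{(u-u_1)^2(u-u_2)^2}{q},\qquad\tilde h=\varphi_{\tilde{\mathbf r}}-\min\varphi_{\tilde{\mathbf r}}+c_0\frac{(u-u_3)^2}{q}.$$
Each is $\omega$ plus an element of $\mathcal V$ whose coefficients on $f_1,\dots,f_5$ are positive. We have $h(u_1)=h(u_2)=\tilde h(u_3)=0$ and
$$h(u)\ge c\min_{a=1,2}(u-u_a)^2,\qquad\tilde h(u)\ge c(u-u_3)^2.\tag{12}$$
Where $\omega$ is finite, $h-\tilde h$ agrees with a Lipschitz function. Since $h,\tilde h\ge0$, this gives
$$\tilde h(u)\ge\tilde h(u_a)-C|u-u_a|\quad(a=1,2),\qquad h(u)\ge h(u_3)-C|u-u_3|.\tag{13}$$

**The instance.** Set $\delta=\sqrt\varepsilon$, $\gamma=h(u_3)+\tilde h(u_1)$ and $\mathbf B=\mathbf M^{1/2}$. Define
$$\mathbf N'=\mathbf M/\gamma+\delta\mathbf N/\gamma^2,\qquad\mathbf H_0(u)=h(u)\mathbf I-\delta\psi_3(u)\mathbf M,$$
$$\mathbf H(u)=\begin{pmatrix}\mathbf H_0(u)+\varepsilon^2\psi_1(u)\mathbf N'&\varepsilon\psi_1(u)\mathbf B\\ \varepsilon\psi_1(u)\mathbf B&\tilde h(u)\mathbf I\end{pmatrix}=\mathbf C_0+\sum_{i=1}^5f_i(u)\mathbf C_i+\omega\mathbf I.$$
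For $i\ge1$, the matrix $\mathbf C_i$ is a diagonal matrix with fixed positive entries, plus a term of operator norm $O(\delta)$. It is therefore positive definite when $\varepsilon$ is small.

Let $\mathbf Y$ stack $\mathbf C_1^{1/2},\dots,\mathbf C_5^{1/2}$. Then $\mathbf R=\sum_if_i\mathbf C_i$, and Proposition 1 gives
$$F^\star+\operatorname{tr}\mathbf C_0=\min\sum_k\mathbf v_k^T\mathbf H(u^{(k)})\mathbf v_k.\tag{14}$$
The minimum is over orthonormal bases $(\mathbf v_k)$ and points $u^{(k)}\in[0,1]$ at which $\omega$ is finite.

For a projection $\boldsymbol\Pi$ on $\mathbb R^{6m}$, put $\boldsymbol\Pi_1=\boldsymbol\Pi$, $\boldsymbol\Pi_2=\mathbf I-\boldsymbol\Pi$ and
$$\mathbf G=\mathbf H_0(u_3)+\sum_{a=1}^2\tilde h(u_a)\boldsymbol\Pi_a,\qquad\boldsymbol\Theta=\mathbf G^{-1}\boldsymbol\Pi\mathbf B,\qquad\Psi(\boldsymbol\Pi)=\operatorname{tr}(\boldsymbol\Pi\mathbf N')-\operatorname{tr}(\boldsymbol\Theta^T\mathbf G\boldsymbol\Theta).$$
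The operator norm of $\boldsymbol\Theta$ is $O(1)$. Expanding the inverse gives
$$\boldsymbol\Pi\mathbf G^{-1}\boldsymbol\Pi=\boldsymbol\Pi/\gamma+\delta\,\boldsymbol\Pi\mathbf M\boldsymbol\Pi/\gamma^2+O(\delta^2),$$
and so
$$\Psi(\boldsymbol\Pi)=\delta\gamma^{-2}\big[\operatorname{tr}(\boldsymbol\Pi\mathbf N)-\operatorname{tr}(\boldsymbol\Pi\mathbf M\boldsymbol\Pi\mathbf M)\big]+O(\varepsilon m).$$
It suffices to prove that Eqn. 14 equals $\varepsilon^2\min\Psi+O(\varepsilon^3m)$.

**Upper bound.** Start with an orthonormal basis made of vectors $(\mathbf x,0)$, with $\mathbf x$ in the range of $\boldsymbol\Pi_a$, and vectors $(0,\mathbf z)$. Assign the former to $u_a$ and the latter to $u_3$. Rotate the basis by
$$\exp\begin{pmatrix}0&\varepsilon\boldsymbol\Theta\\-\varepsilon\boldsymbol\Theta^T&0\end{pmatrix}.$$
Up to $O(\varepsilon^2)$, the vectors become $(\mathbf x,-\varepsilon\boldsymbol\Theta^T\mathbf x)$ and $(\varepsilon\boldsymbol\Theta\mathbf z,\mathbf z)$. Their total cost is
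$$\varepsilon^2\big[\operatorname{tr}(\boldsymbol\Theta^T\mathbf G\boldsymbol\Theta)-2\operatorname{tr}(\boldsymbol\Theta^T\boldsymbol\Pi\mathbf B)+\operatorname{tr}(\boldsymbol\Pi\mathbf N')\big]+O(\varepsilon^3m)=\varepsilon^2\Psi(\boldsymbol\Pi)+O(\varepsilon^3m).$$
For $\boldsymbol\Pi=0$ the cost is exactly zero.

**Structure of a minimizer.** Take a minimizer of Eqn. 14 and write $\mathbf v_k=(\mathbf x_k,\mathbf z_k)$. Put $k$ in class $a$ if $u_a$ is nearest to $u^{(k)}$, breaking ties arbitrarily, and let $d_k=|u^{(k)}-u_a|$. Define
$$\rho_k=\begin{cases}d_k^2+\|\mathbf z_k\|^2&\text{in classes 1 and 2},\\ d_k^2+\|\mathbf x_k\|^2&\text{in class 3}.\end{cases}$$
For small $\delta$, Eqns. 11 and 12 give the following.

- In classes 1 and 2, $\mathbf H_0(u^{(k)})\succeq cd_k^2\mathbf I$ and $\tilde h(u^{(k)})\ge c$.
- In class 3, $\mathbf H_0(u^{(k)})\succeq c\mathbf I$ and $\tilde h(u^{(k)})\ge cd_k^2$.

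Since $\|\mathbf x_k\|^2+\|\mathbf z_k\|^2=1$ and $d_k\le1$, the $k$th term of Eqn. 14 is at least $c\rho_k-C\varepsilon\sqrt{\rho_k}-C\varepsilon^2$. The minimum is at most zero, so
$$\sum_k\rho_k\le C\varepsilon^2m.\tag{15}$$

Write the projection onto the span of class $a$ as
$$\begin{pmatrix}\mathbf P_a&\mathbf Z_a\\ \mathbf Z_a^T&\mathbf Q_a\end{pmatrix},$$
and let $\approx$ denote equality up to nuclear norm $O(\varepsilon^2m)$. By Eqn. 15, $\mathbf Q_1,\mathbf Q_2,\mathbf P_3\approx0$, and thus $\mathbf Q_3\approx\mathbf I$.

Idempotence gives $\operatorname{tr}(\mathbf P_1-\mathbf P_1^2)=\|\mathbf Z_1\|_F^2\le\operatorname{tr}\mathbf Q_1$. Rounding the eigenvalues of $\mathbf P_1$ to $0$ or $1$ therefore yields a projection $\boldsymbol\Pi$ with $\mathbf P_a\approx\boldsymbol\Pi_a$ for $a=1,2$. Idempotence also gives $\mathbf Z_a=\mathbf P_a\mathbf Z_a+\mathbf Z_a\mathbf Q_a\approx\boldsymbol\Pi_a\mathbf Z_a$ for $a=1,2$. As $\mathbf Z_1+\mathbf Z_2+\mathbf Z_3=0$,
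$$\mathbf Z_a\approx-\boldsymbol\Pi_a\mathbf Z_3\qquad(a=1,2).\tag{16}$$

**Lower bound.** Define $\mathbf G$ and $\boldsymbol\Theta$ from this $\boldsymbol\Pi$. By Eqns. 11 and 13 and the positivity just shown,
$$\tilde h(u^{(k)})\ge(1-Cd_k)_+\,\tilde h(u_a)\ \text{ in class }a\le2,\qquad\mathbf H_0(u^{(k)})\succeq(1-Cd_k)_+\,\mathbf H_0(u_3)\ \text{ in class }3.$$
A positive semidefinite quadratic form lies above each of its tangent planes. Take the tangent at $\mathbf z=-\varepsilon\boldsymbol\Theta^T\mathbf x_k$ in classes 1 and 2, and at $\mathbf x=\varepsilon\boldsymbol\Theta\mathbf z_k$ in class 3. Removing the factor $(1-Cd_k)_+$ from the tangent expression costs $O(d_k(\varepsilon\sqrt{\rho_k}+\varepsilon^2))$, which is $O(\varepsilon\rho_k+\varepsilon^3)$. Up to this error,
$$\tilde h(u^{(k)})\|\mathbf z_k\|^2\ge\tilde h(u_a)\big[-2\varepsilon\,\mathbf x_k^T\boldsymbol\Theta\mathbf z_k-\varepsilon^2\|\boldsymbol\Theta^T\mathbf x_k\|^2\big]\qquad(\text{class }a\le2),$$
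$$\mathbf x_k^T\mathbf H_0(u^{(k)})\mathbf x_k\ge2\varepsilon\,\mathbf x_k^T\mathbf H_0(u_3)\boldsymbol\Theta\mathbf z_k-\varepsilon^2\mathbf z_k^T\boldsymbol\Theta^T\mathbf H_0(u_3)\boldsymbol\Theta\mathbf z_k\qquad(\text{class }3).$$

Discard the nonnegative $\mathbf H_0$ term in classes 1 and 2, and the nonnegative $\tilde h$ term in class 3. By Eqn. 11, replacing $\psi_1(u^{(k)})$ by the indicator of class 1 costs $O(\varepsilon\rho_k)$. By Eqn. 15, all these errors sum to $O(\varepsilon^3m)$. Up to that error, Eqn. 14 is at least
$$2\varepsilon\Big[\langle\mathbf Z_3,\mathbf H_0(u_3)\boldsymbol\Theta\rangle-\sum_{a=1}^2\tilde h(u_a)\langle\mathbf Z_a,\boldsymbol\Theta\rangle+\langle\mathbf Z_1,\mathbf B\rangle\Big]$$
$$+\ \varepsilon^2\Big[\operatorname{tr}(\mathbf P_1\mathbf N')-\operatorname{tr}(\boldsymbol\Theta^T\mathbf H_0(u_3)\boldsymbol\Theta\mathbf Q_3)-\sum_{a=1}^2\tilde h(u_a)\operatorname{tr}(\boldsymbol\Theta^T\mathbf P_a\boldsymbol\Theta)\Big].$$
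By Eqn. 16, the first bracket is $\langle\mathbf Z_3,\mathbf G\boldsymbol\Theta-\boldsymbol\Pi\mathbf B\rangle+O(\varepsilon^2m)$, and $\mathbf G\boldsymbol\Theta=\boldsymbol\Pi\mathbf B$. The second bracket is $\Psi(\boldsymbol\Pi)+O(\varepsilon^2m)$. Thus Eqn. 14 is at least $\varepsilon^2\Psi(\boldsymbol\Pi)-O(\varepsilon^3m)$. ∎

### S7 Proof of Theorem 3.2

Max-Cut on 3-regular graphs is NP-hard to approximate within some constant factor [4]. Hence there is $c_1>0$ for which estimating $\mathrm{uncut}/n_0$ within $c_1$ is NP-hard.

By Propositions 3, 4 and 6, an estimate of $(F^\star+\operatorname{tr}\mathbf C_0)/m$ with error $\eta$ gives an estimate of $\mathrm{uncut}/n_0$ with error
$$O\Big(\zeta^2+\frac\theta{\zeta^2}+\frac{\sqrt\varepsilon}{\theta^2\zeta^2}+\frac\eta{\varepsilon^{5/2}\theta^2\zeta^2}\Big).$$
Choose the constants $\zeta,\theta,\varepsilon,\eta$, in that order, to make this less than $c_1/2$.

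The matrices $\mathbf C_i$ are linear combinations of boundedly many rational matrices of bounded operator norm. The coefficients depend only on $g$ and $\chi$. Fixed rational approximations to them, and to $\gamma^{-2}\varepsilon^{5/2}$, can be built into the reduction. For any fixed $\eta'>0$, we can then compute in polynomial time rational blocks $\mathbf Y_i$ with $\|\mathbf Y_i^T\mathbf Y_i-\mathbf C_i\|_2\le\eta'$, and compute $\operatorname{tr}\mathbf C_0$ within $\eta'n$. By Eqn. 1, using these blocks changes $F^\star$ by at most $5\eta'n$.

Taking $\eta'$ small proves the additive statement. The multiplicative statement follows because $0\le F^\star\le\|\mathbf Y\|_F^2=O(n)$. ∎

### S8 Proofs of the Corollaries

**Corollary 4.1.** For fixed kernels, the objective in Eqn. 5 is the minimum over $\mathbf V$ of $\|\mathbf Y-\mathbf{XW}\|_F^2+\|\mathbf V\|_F^2$, where $\mathbf W=\boldsymbol\Sigma^{1/2}\mathbf V\mathbf L^{1/2}$. Define $s$ by $2/s=1+1/q+1/r$. Hölder's inequality for Schatten quasi-norms gives
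$$\|\mathbf W\|_{S_s}^2\le\|\boldsymbol\Sigma\|_{S_q}\|\mathbf V\|_F^2\|\mathbf L\|_{S_r}.$$
Equality is attained by factors that share the singular vectors of $\mathbf W$. So Eqn. 5 has value
$$v(\tau)=\min_{\mathbf W}\ \|\mathbf Y-\mathbf{XW}\|_F^2+\|\mathbf W\|_{S_s}^2/\tau.$$
This is a convex program if $s\ge1$.

If $s<1$, then $\inf_{\tau>0}[v(\tau)+\tau^{s/(2-s)}]$ equals $F^\star$ for $g(\sigma)=c_s|\sigma|^s$, with a constant $c_s>0$. Theorem 3.2 applies to this penalty. On its instances, it suffices to consider $\tau^{s/(2-s)}=O(n)$. Since $v$ is nonincreasing, restricting $\tau$ to the grid $1,1+\epsilon,(1+\epsilon)^2,\dots$ changes the infimum by $O(1+\epsilon n)$. Estimates of $v$ within a factor $1+\epsilon$ thus estimate $F^\star$ within $O(1+\epsilon n)$. This is NP-hard for small $\epsilon$.

**Corollary 4.2.** Let $v_k$ be the optimum under the rank bound $k$. Then $\min_{0\le k\le n}(v_k+k)$ is the optimum of Eqn. 1 for $\omega(t)=\lambda^2t+1_{t>0}$. The associated penalty is $g(\sigma)=2\lambda|\sigma|+1_{\sigma\ne0}$, which is neither convex nor two-level. Estimates of all the $v_k$ within a factor $1+\epsilon$ estimate this minimum within the same factor.

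**Corollary 4.3.** Suppose that all hidden widths are at least $\operatorname{rank}\mathbf W$. Hölder's inequality and the arithmetic–geometric mean inequality give the known identity [9]
$$\min_{\mathbf W_1\cdots\mathbf W_D=\mathbf W}\ \sum_j\|\mathbf W_j\|_F^2=D\sum_i\sigma_i(\mathbf W)^{2/D}.$$
The minimum is attained by splitting the singular value decomposition evenly. For $D\ge3$, apply Theorem 3.2 to $g(\sigma)=\lambda D|\sigma|^{2/D}$.

For $D=2$ and width $k$, the optimum is
$$\min_{\operatorname{rank}\mathbf W\le k}\ \|\mathbf Y-\mathbf{XW}\|_F^2+2\lambda\|\mathbf W\|_*.$$
Adding $k$ and minimizing over $k$ again gives Eqn. 3 with $g(\sigma)=2\lambda|\sigma|+1_{\sigma\ne0}$. ∎

## References

[1] A. Argyriou, C. Micchelli, M. Pontil and Y. Ying. A spectral regularization framework for multi-task structure learning. *NIPS*, 2007.

[2] T. Ayral, E. Cancès, F. Faulstich, L. Lin and A. Negre. A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. Preprint, 2026.

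[3] P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 1989.

[4] P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[5] F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 2011.

[6] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*, 2017.

[7] M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

[8] C. Ciliberto, Y. Mroueh, T. Poggio and L. Rosasco. Convex learning of multiple tasks and their structure. *ICML*, 2015.

[9] Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

[10] F. Dinuzzo. Learning output kernels for multi-task problems. *Neurocomputing*, 2013.

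[11] F. Dinuzzo and K. Fukumizu. Learning low-rank output kernels. *ACML*, 2011.

[12] F. Dinuzzo, C. S. Ong, P. Gehler and G. Pillonetto. Learning output kernels with block coordinate descent. *ICML*, 2011.

[13] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

[14] A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Information and Computation*, 2008.

[15] P. Jawanpuria, M. Lapin, M. Hein and B. Schiele. Efficient output kernel learning for multiple tasks. *NIPS*, 2015.

[16] K. Kawaguchi. Deep learning without poor local minima. *NIPS*, 2016.

[17] J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 2006.

[18] Z. Lai, L.-H. Lim and K. Ye. Grassmannian optimization is NP-hard. Preprint, 2024.

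[19] A. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 1995.

[20] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[21] D. Mehta, T. Chen, T. Tang and J. Hauenstein. The loss surface of deep linear networks viewed through the algebraic geometry lens. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

[22] A. Mukherjee and J. Zhu. Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining*, 2011.

[23] A. Rohde and A. Tsybakov. Estimation of high-dimensional low-rank matrices. *Annals of Statistics*, 2011.

[24] V. Sindhwani, H. Q. Minh and A. Lozano. Scalable matrix-valued kernel learning for high-dimensional nonlinear multivariate regression and Granger causality. *UAI*, 2013; arXiv:1408.2066.

[25] H. Zhao, O. Stretcu, A. Smola and G. Gordon. Efficient multitask feature and relationship learning. *UAI*, 2019.

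[26] L. Ziyin, B. Li and X. Meng. Exact solutions of a deep linear network. *NeurIPS*, 2022.
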